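# INSITU: THE WORTH OF A ROTATION IN EXACT NEAREST-NEIGHBOR REFINEMENT UNDER EXPONENTIAL ENERGY DECAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PANORAMA accelerates exact nearest-neighbor refinement by rotating every stored vector so that its tail energy after $j$ of $d$ coordinates decays as $e^{-\alpha j/d}$. We ask how much this rotation is worth, and whether another transform could be worth more. We present INSITU, an exact pruning method that reads the *original* coordinates in a fixed order. Whenever some rotation compacts vectors of norm at most one at rate $\alpha$, INSITU prunes a candidate of margin $\Delta$ after $(2+o(1))\frac d\alpha\ln\frac1\Delta$ reads, as $\Delta\to0$.

We then prove a lower bound for adaptive exact algorithms that can access each vector's original coordinates, $d$ arbitrary linear features, and a short nonlinear tag. Consider $N$ Gaussian candidates and a Gaussian query with decay rates $\alpha$ and $\theta\alpha$, $0\le\theta\le1$, in a common generic eigenbasis, where $\ln d\ll\alpha=d^{o(1)}$ and $d\le N\le e^{d^{o(1)}}$. The optimal trade-off between original coordinates $\bar m$ and features $\bar h$ read per candidate is

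$$\bar m+(1+\theta)\,\bar h=(1+o(1))\,\frac{d\ln d}{\alpha}.$$

On these workloads, the best transform saves a factor of asymptotically two over a permutation for in-distribution queries. For isotropic queries it saves nothing to leading order.

## 1 INTRODUCTION

Vector search ends with a *refinement* phase that selects the $k$ nearest among $N$ candidates. PANORAMA (2025) shortens this phase by storing $Tx$ in place of $x$, for a learned orthogonal matrix $T$. It reads a prefix of $Tx$ and bounds the unread part of the inner product by the Cauchy–Schwarz inequality. If data and queries have compaction rates $\alpha$ and $\theta\alpha$, its analysis gives a cost of $2C\,Nd/((1+\theta)\alpha)$, with a factor $C$ said to approach one.

The rotation has a price. It rewrites the database, turns small integers into real numbers, and changes the recall of a product-quantized index. It also appears indispensable: in a generic basis energy is spread evenly, so a short prefix carries little of it. Its analysis leaves two questions open. How much of the speedup survives without the rotation? How much more could a better transform or a better bound deliver?

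We answer both with the following contributions.

- **Pruning without rotation.** For every $T$, there is a fixed order of the original coordinates from which all vectors compacted by $T$ can be predicted, with an error that decays at the same leading exponential rate. This gives an exact pruning rule for arbitrary queries (Theorem 1).

- **A lower bound for adaptive verifiers.** On Gaussian workloads with a generic eigenbasis, we bound the pruning probability of any exact verifier that has a given read budget and a short tag. The verifier may choose its features, adapt its reads, and compute without limit (Theorem 2).

- **A sharp exchange rate.** In the regime stated in the abstract, the two bounds meet along the whole trade-off: one transformed coordinate is worth $1+\theta$ original ones. PANORAMA's dependence on the two rates is then optimal, with $C=(\frac12+o(1))\ln d$ (Theorem 3).

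The factor has a simple explanation. PANORAMA's error is the product of a data residual and a query residual. Prediction makes the data residual small in any basis, so the rotation is needed only for the query residual.

## 2 RELATED WORK

**Exact partial-distance methods** include BOND (de Vries et al., 2002) and PDX-BOND (Kuffo et al., 2025), which read original coordinates in a query-dependent order. STEPWISE (Kashyap & Karras, 2011) and PANORAMA read transformed coordinates. A later version of PANORAMA uses PCA and adds a variance-shaping step to reconcile the rotation with product quantization. We know of no earlier sharp comparison between the two families.

**Estimation methods** such as ADSampling (Gao & Long, 2023) allow occasional errors. Balasubramanian et al. (2026) study query-dependent reading for quantized inner-product estimation. Our lower bound concerns pruning that is never wrong, and does not apply to these methods.

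**Column selection and sampling recovery** show that well-chosen coordinates can compete with optimal linear measurements (Guruswami & Sinop, 2012; Krieg & Ullrich, 2021; Dolbeault & Chkifa, 2023). Our upper bound applies this principle with standard tools. The predictor is the optimal-recovery interpolant of Golomb & Weinberger (1959). Lemma 1 is a block version of the determinant argument of Deshpande & Vempala (2006), and Lemma 2 uses the barrier method of Batson et al. (2012). We prove the forms we need, since refinement requires nested sets and an unchanged exponent.

**Rectangle arguments** are standard in data-structure lower bounds (Miltersen et al., 1998). We measure rectangles with the transport–entropy inequality of Fathi (2018), a dual form of the functional Santaló inequality. The step that separates original from transformed coordinates is Lemma 4.

## 3 INSITU: DISTANCE COMPUTATION

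**Problem 1** (Verification). *The* record *of $x\in\mathbb R^d$ holds its $d$* raw coordinates, *$d$* features *$\langle f_j,x\rangle$, and a $b$-bit* tag *$\sigma(x)$. A* verifier *receives a query $q$, a threshold $\tau$, and the tag. It reads raw coordinates and features adaptively, and may* prune *$x$. It is* sound *if, on every input, it prunes only when $\|q-x\|^2\ge\tau$.*

**Problem 2** ($k$NN refinement). *Given $q$ and the tags of $N$ candidates, read entries of their records adaptively and return $k$ nearest candidates. An algorithm is* exact *if it is correct on every input.*

The vectors $f_j$ and the function $\sigma$ are arbitrary. They may depend on the data distribution or on an independent training sample, but not on the candidates. All maps are Borel measurable. A randomized algorithm must be correct for every outcome of its coins. As in PANORAMA's analysis, we measure cost by the number of entries read.

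Let $T$ have orthonormal rows $t_1,\dots,t_d$, and let $P_j$ project onto $V_j=\operatorname{span}(t_1,\dots,t_j)$. INSITU has a parameter $h\ge0$, the number of leading coordinates of $Tx$ that it reads. **When $h=0$, no transformed coordinate is read or stored.** Put

$$y=x-P_hx,\qquad \tilde q=q-P_hq .$$

Once the $h$ features are known, reading $x_i$ reveals $y_i$. Section 5 constructs levels $\emptyset=S_0\subseteq\dots\subseteq S_L=[d]$ and linear predictors $\hat y_\ell$ of $y$ from its coordinates in $S_\ell$, with $\hat y_0=0$ and $\hat y_L=y$.

For a precision $\eta>0$, the tag holds the following numbers:

- $\nu$, which is $\min\{\|x\|^2,1\}$ rounded down to a multiple of $\eta/8$;
- for each $\ell$, the number $\rho_\ell$, which is $\|y-\hat y_\ell\|$ rounded up to a multiple of $\eta/8$, or $\infty$ if this norm exceeds $1$.

The bound at level $\ell$ is

$$\mathsf{LB}^\ell=\|q\|^2+\nu-2\langle P_hq,P_hx\rangle-2\langle\tilde q,\hat y_\ell\rangle-2\|\tilde q\|\rho_\ell, \tag{1}$$

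read as $-\infty$ when $\rho_\ell=\infty$. By Cauchy–Schwarz, $\mathsf{LB}^\ell\le\|q-x\|^2$ on every input. If $\|q\|$, $\|x\|$ and $\|y-\hat y_\ell\|$ are at most $1$, then also

$$\|q-x\|^2-\mathsf{LB}^\ell\le4\|\tilde q\|\,\|y-\hat y_\ell\|+3\eta/8. \tag{2}$$

Up to the rounding and capping of norms, $\mathsf{LB}^0$ is PANORAMA's bound after $h$ dimensions.

---

**Algorithm 1** INSITU: Verification of One Candidate

1. Read the features $\langle t_1,x\rangle,\dots,\langle t_h,x\rangle$.
2. For $\ell=0,\dots,L$: read the unread raw coordinates in $S_\ell$, and prune if $\mathsf{LB}^\ell>\tau$.
3. If $x$ survives, return its exact distance.

---

## 4 THEORETICAL GUARANTEES

This section states our results. Appendices A–C contain the proofs.

**Notation.** Let $1\le\alpha\le d$, $r=d/\alpha$, and $0\le\theta\le1$. A run that reads $m$ raw coordinates and $h$ features has *weighted cost* $m+(1+\theta)h$. From here on, $c$ denotes a positive absolute constant that may change between statements. We use two forms of exponential decay.

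A1. *Compact vectors.* A vector $v$ is *$\alpha$-compact* if $\|v-P_jv\|^2\le e^{-\alpha j/d}$ for $0\le j\le d$. We assume that $x$ is $\alpha$-compact and $q$ is $\theta\alpha$-compact. For $\theta=0$, the latter says only that $\|q\|\le1$.

A2. *Gaussian workload.* The query and candidates are independent centered Gaussians. Their covariances are $\sum_j\kappa_jt_jt_j^\top$ and $\sum_j\lambda_jt_jt_j^\top$ respectively, where $\kappa_j\propto e^{-\theta j/r}$, $\lambda_j\propto e^{-j/r}$, and both traces equal $1$.

**Theorem 1** (Pruning without rotation). *For every orthogonal $T$, integer $0\le h\le d$, and $0<\eta\le e^{-2}$, the levels of Algorithm 1 can be computed in an expected polynomial number of arithmetic operations so that the following holds. The verifier is sound, and its tag has $O(\sqrt\alpha\ln(1/\eta))$ bits. If A1 holds and $\|q-x\|^2\ge\tau+\Delta$ with $\eta\le\Delta\le e^{-2}$, then it prunes $x$ with*

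$$m+(1+\theta)h\le\max\Big\{(1+\theta)h,\ r\big(2\Lambda+c\sqrt\Lambda\ln\Lambda\big)\Big\},\qquad\Lambda=\ln\frac1\Delta .$$

This guarantee holds for each candidate separately, so it applies to candidates supplied by any index. The next theorem finds the same weighted cost in a lower bound.

**Theorem 2** (Lower bound). *Let $3\le\alpha\le\sqrt d/4$. For every $T$ outside a set of Haar measure at most $2^{-d}$, the following holds under A2. Let $\ln\alpha\le s\le\alpha/5$. Take any features, any tag of at most $rs$ bits, any threshold function $\tau(q)$, and any verifier that is sound for this threshold. The probability $p$ that it prunes with weighted cost at most $rs$ satisfies*

$$p^2\le\bar\Delta\,\exp\Big(\frac s2+c\sqrt{s\ln\alpha}\Big),\qquad\bar\Delta=\mathbb E\big(\|q-x\|^2-\tau(q)\big)_+ .$$

When $\ln(1/\bar\Delta)\gg\ln\alpha$, a budget in this range that falls short of $2r\ln(1/\bar\Delta)$ by a fixed fraction therefore prunes almost nothing. In $k$NN refinement the candidates themselves determine the margin, and the two theorems meet.

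**Theorem 3** (Exchange rate). *Fix $k$ and $\theta$. Let $d\to\infty$ with $\alpha/\ln d\to\infty$, $\alpha=d^{o(1)}$, $N\ge d$, and $\ln N=d^{o(1)}$. Assume A2, and consider exact algorithms with tags of at most $\frac12r\ln d$ bits. Let $\bar m$ and $\bar h$ be the expected numbers of raw and feature reads per candidate.*

*(a) For every $T$ outside a set of Haar measure at most $2^{-d}$, every such algorithm has*

$$\bar m+(1+\theta)\bar h\ge(1-o(1))\,r\ln d .$$

*For algorithms that read only features, this holds for every $T$.*

*(b) For every $T$ and every integer $0\le h\le r\ln d/(1+\theta)$, one scan with Algorithm 1 attains $\bar h=h$ and $\bar m+(1+\theta)h\le(1+o(1))\,r\ln d$.*

*(c) For every $T$, one scan with PANORAMA's bound attains $\bar m=0$ and $(1+\theta)\bar h\le(1+o(1))\,r\ln d$.*

Table 1: Optimal reads per candidate for generic $T$ in Theorem 3, in units of $(1+o(1))\,d\ln d/\alpha$.

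| Queries | Best transform | No transform | Ratio |
|---|---|---|---|
| In-distribution ($\theta=1$) | $1/2$ | $1$ | $2$ |
| Rate $\theta\alpha$ | $1/(1+\theta)$ | $1$ | $1+\theta$ |
| Isotropic ($\theta=0$) | $1$ | $1$ | $1$ |

**Consequences for PANORAMA.** In this regime, no other transform, adaptive reading order, or sharper bound within our model improves the leading term in (c). This includes non-orthogonal transforms.

PANORAMA's Theorems 2 and 3 express the cost as $C\,Nd/\alpha_{\rm eff}$, where $\alpha_{\rm eff}=(1+\theta)\alpha/2$. Theorem 3 confirms this effective rate. It also shows that $C$ cannot stay bounded here: every implementation whose stored norms fit in the tag has $C\ge(\frac12-o(1))\ln d$. Normalization cannot remove this factor, because rescaling all vectors changes none of PANORAMA's pruning decisions.

## 5 CONSTRUCTING THE READING ORDER

Let $R=\lceil r\rceil$ and $m_\ell=R\,\ell(\ell+3)/2$. Let $L$ be the first index with $m_L\ge d$, so that $L=O(\sqrt\alpha)$.

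**Proposition 1** (Compaction in the original coordinates). *For every $T$, one can compute, in an expected polynomial number of arithmetic operations, sets $\emptyset=S_0\subseteq\dots\subseteq S_L=[d]$ with $|S_\ell|\le m_\ell$ and linear predictors $\hat v_\ell$ depending only on $v_{S_\ell}$. They satisfy $\hat v_0=0$ and $\hat v_L=v$, and for every $\alpha$-compact $v$,*

$$\|v-\hat v_\ell\|^2\le\exp\big(-m_\ell/r+c\,\ell\ln(\ell+1)\big).$$

### 5.1 PREDICTOR

Split the rows of $T$ into consecutive groups $g=0,1,\dots$ of $R$ rows each; the last group may be smaller. Let $H$ be the symmetric matrix with eigenvalue $(g+1)(g+2)e^{-gR/r}$ on the span of group $g$. An $\alpha$-compact $v$ has energy at most $e^{-gR/r}$ in that group, so

$$v^\top H^{-1}v\le\sum_{g\ge0}\frac1{(g+1)(g+2)}=1 .$$

For $S\subseteq[d]$, write $H_S$ for the principal submatrix. The predictor and the Schur complement are

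$$\hat v=H_{:,S}H_S^{-1}v_S,\qquad H|S=H-H_{:,S}H_S^{-1}H_{S,:}\,.$$

Let $\Pi$ project onto the span of the columns of $H^{1/2}$ indexed by $S$. Then $H|S=H^{1/2}(I-\Pi)H^{1/2}$ and $v-\hat v=H^{1/2}(I-\Pi)H^{-1/2}v$. Hence $H|S$ decreases as $S$ grows, and every $\alpha$-compact $v$ satisfies

$$\|v-\hat v\|^2\le\|H|S\|_{\rm op}. \tag{3}$$

### 5.2 LEVEL SELECTION

Level $\ell$ first draws $\ell R$ coordinates by volume sampling, which controls the trace of the Schur complement. It then adds $R$ coordinates greedily, which turns the trace bound into an operator-norm bound. Through level $\ell$, the greedy coordinates number only $\ell R$ out of a budget of about $\ell^2R/2$, so they leave the exponent unchanged.

## 6 CONCLUSION

Under exponential energy decay, exact pruning can use stored vectors whose coordinates have only been permuted. On the Gaussian workloads of Theorem 3 with a generic eigenbasis, the best transform improves on this by a factor of $1+\theta+o(1)$, and PANORAMA's bound attains it.

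These results count reads; we make no claim about running time. Each visited level of INSITU takes an inner product over all entries read so far, and the lower-order term in Theorem 1 is substantial at moderate margins. The lower bound does not cover records that encode several candidates jointly. The exchange rate for large margins, $\ln(1/\Delta)=O(\ln\alpha)$, is not determined here.

## APPENDIX LAYOUT

1. **Upper bound** (Appendix A): proofs of Proposition 1 and Theorem 1.
2. **Lower bound** (Appendix B): proof of Theorem 2.
3. **Exchange rate** (Appendix C): proof of Theorem 3.

## A ANALYSIS OF INSITU

### SETUP

Let $\mathsf e_j(A)$ be the sum of the $j\times j$ principal minors of $A$. It equals the $j$-th elementary symmetric polynomial of the eigenvalues, for which we use the same symbol. For disjoint $U$ and $B$ we use the standard identities

$$\det H_{U\cup B}=\det H_U\,\det(H|U)_B,\qquad (H|U)|B=H|(U\cup B).$$

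The matrix $H|U$ vanishes on the rows and columns in $U$. On the remaining indices it is the inverse of $(H^{-1})_{[d]\setminus U}$.

### STEP 1: CONTROLLING THE TRACE

**Lemma 1** (Block volume sampling). *Let $H\succ0$ have eigenvalues $\mu_1\ge\dots\ge\mu_d$. Let $w_1,\dots,w_\ell$ be positive integers with partial sums $n_i$, where $n_0=0$ and $n_\ell<d$. Starting from $U_0=\emptyset$, draw a set $B_i$ of $w_i$ new indices with probability proportional to $\det(H|U_{i-1})_{B_i}$, and put $U_i=U_{i-1}\cup B_i$. Then*

$$\mathbb E\operatorname{tr}(H|U_\ell)\le\ell^{(n_\ell+1)/(w_\ell+1)}\sum_{i>n_{\ell-1}}\mu_i .$$

*Proof.* Put $n=n_{\ell-1}$, $j=w_\ell+1$, and $A=H|U_{\ell-1}$. The determinant identity gives

$$\mathbb E[\operatorname{tr}(H|U_\ell)\mid U_{\ell-1}]=\frac{j\,\mathsf e_j(A)}{\mathsf e_{j-1}(A)}\le\big(j!\,\mathsf e_j(A)\big)^{1/j}. \tag{4}$$

For the inequality, Newton's inequalities make the sequence $i!\,\mathsf e_i(A)$ log-concave. Its $j$-th successive ratio is thus at most the geometric mean of the first $j$ ratios.

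Since $H-H|U$ has rank $|U|$, the $i$-th eigenvalue of $H|U$ is at least $\mu_{|U|+i}$. The normalizing constant of the $i$-th draw is therefore at least $z_i=\mathsf e_{w_i}(\mu_{n_{i-1}+1},\dots,\mu_d)$. So a sequence $B_1,\dots,B_{\ell-1}$ has probability at most $\det H_{U_{\ell-1}}/\prod_{i<\ell}z_i$.

Expand $\mathsf e_j(A)$ into principal minors and sum over these sequences. A set of size $n+j$ splits into $\ell$ labeled parts in at most $\ell^{n+j}$ ways, so

$$\mathbb E\,\mathsf e_j(A)\le\frac{\ell^{n+j}\,\mathsf e_{n+j}(H)}{\prod_{i<\ell}z_i}.$$

Next, cut an increasing tuple of $n+j$ indices into consecutive pieces of lengths $w_1,\dots,w_{\ell-1},j$. Every index in piece $i$ exceeds $n_{i-1}$. Hence

$$\mathsf e_{n+j}(H)\le\Big(\prod_{i<\ell}z_i\Big)\,\mathsf e_j(\mu_{n+1},\dots,\mu_d)\le\Big(\prod_{i<\ell}z_i\Big)\frac{(\sum_{i>n}\mu_i)^j}{j!}.$$

Take expectations in (4), apply Jensen's inequality, and use $n+j=n_\ell+1$. $\square$

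### STEP 2: FROM THE TRACE TO THE OPERATOR NORM

**Lemma 2** (Greedy completion). *If $\operatorname{tr}(H|U)\le\omega$ and $|U|+R<d$, one can find in polynomial time a set $U'$ of $R$ indices with $\|H|(U\cup U')\|_{\rm op}\le2\omega/R$.*

*Proof.* Let $K$ be the principal submatrix of $H^{-1}$ on the unselected indices, and let $\delta=1/(2\omega)$. After $j$ selections we maintain

$$K-j\delta I\succ0,\qquad\operatorname{tr}Y\le\omega,\quad\text{where } Y=(K-j\delta I)^{-1}.$$

This holds for $j=0$. It implies $K-j\delta I\succeq2\delta I$. Thus $Z=(K-(j+1)\delta I)^{-1}$ satisfies $Y\preceq Z\preceq2Y$, and $\operatorname{tr}Z\le1/\delta$.

Selecting $i$ deletes a row and a column of $K$. This replaces $Z$ by its Schur complement and lowers its trace by $(Z^2)_{ii}/Z_{ii}$. For the best $i$, the decrease is at least

$$\frac{\operatorname{tr}Z^2}{\operatorname{tr}Z}\ge\delta\operatorname{tr}Z^2\ge\delta\operatorname{tr}(YZ)=\operatorname{tr}Z-\operatorname{tr}Y .$$

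The invariant is preserved. After $R$ selections, $K\succ R\delta I$, as required. $\square$

### STEP 3: PROOF OF PROPOSITION 1

Take $H$ from Section 5.1, and run the process of Lemma 1 with $w_i=iR$ for $i<L$. Each draw takes polynomial time (Deshpande & Rademacher, 2010). For $1\le\ell<L$ we have $n_\ell=R\ell(\ell+1)/2$ and $n_\ell+R\le m_\ell<d$. We also have $(n_\ell+1)/(w_\ell+1)\le\ell$.

Put $G=\ell(\ell-1)/2$, so that $n_{\ell-1}=GR$. The smallest $d-GR$ eigenvalues of $H$ sum to no more than those of the groups $g\ge G$. Using $R\ge r$ and $(G+i+1)(G+i+2)\le(G+1)(G+2)\binom{i+2}2$, we get

$$\sum_{i>n_{\ell-1}}\mu_i\le R(G+1)(G+2)e^{-n_{\ell-1}/r}\sum_{i\ge0}\binom{i+2}{2}e^{-i}\le4R(\ell+1)^4e^{-n_{\ell-1}/r}.$$

By Lemma 1 and Markov's inequality, the bound

$$\operatorname{tr}(H|U_\ell)\le\omega_\ell:=2\ell(\ell+1)\cdot\ell^\ell\cdot4R(\ell+1)^4e^{-n_{\ell-1}/r}$$

fails with probability at most $1/(2\ell(\ell+1))$. All these bounds thus hold together with probability at least $1/2$. We check them and repeat the process until they hold.

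Lemma 2 supplies a set $U'_\ell$ for each $U_\ell$. Set $S_\ell=U_\ell\cup U_1'\cup\dots\cup U_\ell'$. These sets are nested, $|S_\ell|\le n_\ell+\ell R=m_\ell$, and $\|H|S_\ell\|_{\rm op}\le2\omega_\ell/R$. Since $n_{\ell-1}=m_\ell-2\ell R$ and $R\le2r$, inequality (3) gives the claim. The levels $0$ and $L$ are immediate. $\square$

### STEP 4: PROOF OF THEOREM 1

Apply Proposition 1 to the reordered basis $t_{h+1},\dots,t_d,t_1,\dots,t_h$. Soundness follows from (1). The tag consists of $L+2$ numbers of $O(\ln(1/\eta))$ bits each.

Under A1, the vector $e^{h/(2r)}y$ is $\alpha$-compact in the reordered basis. With $c$ as in Proposition 1, put $E_\ell=m_\ell/r-c\,\ell\ln(\ell+1)$ for all $\ell\ge0$. Then, for $\ell\le L$,

$$\|y-\hat y_\ell\|^2\le e^{-h/r-E_\ell},\qquad\|\tilde q\|^2\le e^{-\theta h/r}.$$

Let $u=2\ln(8/\Delta)-(1+\theta)h/r$. If $E_\ell\ge\max\{u,0\}$, or if $\ell=L$, then $\|y-\hat y_\ell\|\le1$ and $\|\tilde q\|\|y-\hat y_\ell\|\le\Delta/8$. By (2), $\mathsf{LB}^\ell\ge\tau+\Delta/8$, and $x$ is pruned.

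If $u\le0$, this happens at level $0$, with $m=0$. Otherwise, let $\ell\ge1$ be the first integer with $E_\ell\ge u$. The candidate is pruned by level $\min\{\ell,L\}$, so $m\le m_\ell$. Since $u\le2\Lambda+5$ and $m_\ell/r\ge\ell^2/2$, we have $\ell=O(\sqrt\Lambda)$. Finally, $E_{\ell-1}<u$ and $m_\ell-m_{\ell-1}=R(\ell+1)$ give

$$\frac mr\le u+O(\ell\ln(\ell+1))\le2\Lambda-\frac{(1+\theta)h}r+O(\sqrt\Lambda\ln\Lambda).\qquad\square$$

## B THE LOWER BOUND

The proof finds many directions that a verifier has not observed and in which both $x$ and $q$ still vary. Every read lowers the variance of $x$ that we can guarantee in these directions. To leading order, only feature reads lower that of $q$.

### STEP 1: THE MARGIN OF A RECTANGLE

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. Theorem 1.1 of Fathi (2018) states that

$$W_2(\mu,\mu')^2\le2\,\mathrm{KL}(\mu\|\gamma)+2\,\mathrm{KL}(\mu'\|\gamma)$$

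for probability measures $\mu,\mu'$ with $\mu$ centered. Let $X$ and $Y$ have finite second moments and finite differential entropies, with $\mathbb EX=0$. Expanding both sides gives

$$\operatorname{ent}(X)+\operatorname{ent}(Y)\le D\ln(2\pi)+\sup\mathbb E\langle X,Y\rangle, \tag{5}$$

where the supremum is over couplings.

**Lemma 3** (Rectangle bound). *Let $J$ be an invertible $D\times D$ matrix. Suppose that $\varphi(a,z)=\psi_1(a)+\psi_2(z)-a^\top Jz$ is nonnegative on $A\times B$. Then*

$$\int_{A\times B}\varphi\,d\gamma\,d\gamma\ge\frac De\,|\det J|^{1/D}\big(\gamma(A)\gamma(B)\big)^{1+1/D}.$$

*Proof.* We may assume that both sets have positive measure and that the integral is finite. Then $\psi_1$ and $\psi_2$ are integrable on $A$ and $B$. Let $a$ and $z$ have the law $\gamma$ conditioned on $A$ and on $B$. Let $\bar\varphi$ be the mean of $\varphi$ when they are independent. Under any coupling, nonnegativity gives

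$$\mathbb E\langle J^\top a,z-\mathbb Ez\rangle\le\mathbb E\psi_1+\mathbb E\psi_2-(\mathbb Ea)^\top J\,\mathbb Ez=\bar\varphi .$$

The density of $a$ is at most $(2\pi)^{-D/2}/\gamma(A)$, so $\operatorname{ent}(a)\ge\frac D2\ln(2\pi)+\ln\gamma(A)$. The same holds for $z$ and $B$. For $t>0$, apply (5) to $X=z-\mathbb Ez$ and $Y=tJ^\top a$ to obtain

$$\ln\big(\gamma(A)\gamma(B)|\det J|\big)+D\ln t\le t\bar\varphi .$$

Choose $t=e\,(\gamma(A)\gamma(B)|\det J|)^{-1/D}$. The left side equals $D$, so $\bar\varphi\ge D/t$. Multiply by $\gamma(A)\gamma(B)$. $\square$

### STEP 2: DIRECTIONS THAT REMAIN UNOBSERVED

**Lemma 4** (Hidden subspace). *Let $d\ge16$. With probability at least $1-2^{-d}$, a Haar-random $T$ has the following property. Let $S\subseteq[d]$, and let $h\ge0$ and $D\ge4\sqrt d$ be integers with $n:=|S|+h+D\le d$ and $h+2D\le d$. For any $h$ vectors, there is a $d\times D$ matrix $F$ whose columns are orthonormal, lie in $V_n$, vanish on $S$, and are orthogonal to those vectors, such that*

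$$\det(F^\top P_{h+2D}F)\ge\Big(\frac D{16n}\Big)^{h+D}.$$

The index $h+2D$ does not involve $|S|$. This is the source of the exchange rate.

*Proof.* Fix $S,h,D$, and let $E=\{v\in V_n:v_S=0\}$. Almost surely, $\dim E=h+D$. Haar measure is invariant under rotations of the first $n$ rows of $T$. Hence, in the coordinates $t_1,\dots,t_n$, the space $E$ is distributed as the range of a standard Gaussian $n\times(h+D)$ matrix $G$.

Let $M$ be the compression of $P_{h+2D}$ to $E$. If $h+2D\ge n$, then $M=I$. Otherwise,

$$\det M=\frac{\det(G_1^\top G_1)}{\det(G^\top G)},$$

where $G_1$ consists of the first $h+2D$ rows of $G$. By Gram–Schmidt, each determinant is a product of $h+D$ independent chi-square variables. Their degrees of freedom $v$ exceed $D$ in the numerator and are at most $n$ in the denominator. For $j=\lfloor D/4\rfloor$, these respective variables satisfy

$$\mathbb E(\chi_v^2)^{-j}=\prod_{i=1}^j\frac1{v-2i}\le\Big(\frac2D\Big)^j,\qquad\mathbb E(\chi^2_v)^j=\prod_{i=0}^{j-1}(v+2i)\le(2n)^j .$$

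By Markov's inequality, the numerator is at least $(D/4)^{h+D}$ and the denominator is at most $(4n)^{h+D}$, except with probability $2\cdot2^{-j(h+D)}$. Here $j(h+D)\ge4\sqrt d(\sqrt d-1)\ge3d$. There are at most $2^d(d+1)^2$ triples $(S,h,D)$. With probability at least $1-2^{-d}$, therefore, $\det M\ge(D/16n)^{h+D}$ for all of them.

Now take any $h$ vectors. The vectors of $E$ orthogonal to them form a space of dimension at least $D$, from which we choose the columns of $F$. Since $0\preceq M\preceq I$, interlacing shows that every compression of $M$ has determinant at least $\det M$. $\square$

### STEP 3: PROOF OF THEOREM 2

Fix $T$ with the property in Lemma 4. We may fix the verifier's coins. Put

$$W=rs,\qquad\zeta=\sqrt{s\ln\alpha},\qquad D=\lceil r\zeta\rceil .$$

The hypotheses give $4\sqrt d\le r\le D\le2W$ and $5W\le d$. They also give

$$\ln\alpha\le\zeta,\qquad D/r\le2\zeta,\qquad(W/D)\ln\alpha\le\zeta. \tag{6}$$

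**Classes of runs.** Partition the event of pruning with weighted cost at most $W$ according to the tag and the set of entries read. Such a run reads at most $W$ of the $2d$ entries. The number of classes is therefore at most

$$\mathcal K=2^W(2ed/W)^W\le(4e\alpha)^W .$$

Fix a class $\mathcal E$ that reads a set $S$ of $m$ raw coordinates and a set of $h$ features. Then $n=m+h+D\le3W$ and $h+2D\le5W$. Lemma 4, applied to $S$ and these features, provides a matrix $F$. The matrix

$$Q=P_{h+2D}F\,(F^\top P_{h+2D}F)^{-1/2}$$

has orthonormal columns in $V_{h+2D}$, and $Q^\top F=(F^\top P_{h+2D}F)^{1/2}$.

**Each class is a mixture of rectangles.** The covariance of $x$ dominates $\lambda_nFF^\top$, and that of $q$ dominates $\kappa_{h+2D}QQ^\top$. We can thus realize the pair as

$$x=x'+\sqrt{\lambda_n}\,Fz,\qquad q=q'+\sqrt{\kappa_{h+2D}}\,Qa,$$

where $x',q',z,a$ are independent Gaussians and $z,a\sim\gamma$.

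Condition on $x'$ and $q'$. The entries read in class $\mathcal E$ do not depend on $z$. Let $B$ be the set of $z$ for which $x$ has the tag of the class. Let $A$ be the set of $a$ for which the verifier, given that tag and the entries of $x'$, reads exactly the entries of the class and prunes. Then $\mathcal E$ occurs exactly when $(a,z)\in A\times B$.

By soundness, the margin $\varphi=\|q-x\|^2-\tau(q)$ is nonnegative on $A\times B$. It has the form required by Lemma 3, with $J=2\sqrt{\lambda_n\kappa_{h+2D}}\,Q^\top F$. Apply that lemma and average over $x',q'$. By Jensen's inequality,

$$\mathbb E[\varphi\,\mathbf 1_{\mathcal E}]\ge\frac De\,|\det J|^{1/D}\Pr(\mathcal E)^{1+1/D}. \tag{7}$$

**The determinant.** We have $\lambda_j\ge e^{-j/r}/d$, $\kappa_j\ge e^{-\theta j/r}/d$, and $D/n\ge D/d\ge1/\alpha$. Also,

$$n+\theta(h+2D)\le m+(1+\theta)h+3D\le rs+3D .$$

Lemma 4 and (6) now yield

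$$\frac De\,|\det J|^{1/D}\ge\frac2{e\alpha}\exp\Big(-\frac s2-\frac{3D}{2r}\Big)(16\alpha)^{-3W/(2D)}\ge e^{-s/2-O(\zeta)} .$$

**Summing over classes.** The classes are disjoint and have total probability $p$. By convexity and (6),

$$\sum_{\mathcal E}\Pr(\mathcal E)^{1+1/D}\ge\mathcal K^{-1/D}p^{1+1/D}\ge e^{-O(\zeta)}p^2 .$$

Summing (7) gives $\bar\Delta\ge p^2e^{-s/2-O(\zeta)}$, with absolute constants. $\square$

## C THE EXCHANGE RATE

Throughout this appendix we assume the hypotheses of Theorem 3 and take $d$ large. Since $\lambda_1=(1-e^{-1/r})/(1-e^{-\alpha})$, we have $\lambda_1\le2/r$ and $\lambda_R\ge1/(2er)$, where $R=\lceil r\rceil$.

### STEP 1: THE SIZE OF THE MARGINS

**Lemma 5** (Margins). *Under A2:*

*(i) $\mathbb E\max_{i,j}\big(\|q-x_i\|^2-\|q-x_j\|^2\big)\le d^{-1/2+o(1)}$.*

*(ii) For every fixed $q$, the variable $\|q-x\|^2$ has density at most $c\sqrt r$.*

*Proof.* (i) Let $Z_i=\|q-x_i\|^2-\|q\|^2-1$. This is a centered quadratic polynomial in Gaussians, with variance $2\sum_j\lambda_j^2+4\sum_j\lambda_j\kappa_j\le12/r$. Gaussian hypercontractivity gives $\|Z_i\|_{L^t}\le(t-1)\|Z_i\|_{L^2}$ for $t\ge2$. Taking $t=\ln N$,

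$$\mathbb E\max_i|Z_i|\le N^{1/t}\|Z_1\|_{L^t}\le e\ln N\sqrt{12/r}=d^{-1/2+o(1)}.$$

(ii) The variable is a sum of independent noncentral chi-squares with one degree of freedom and weights $\lambda_j$. Its characteristic function at $t$ has modulus at most $\prod_j(1+4\lambda_j^2t^2)^{-1/4}\le(1+4\lambda_R^2t^2)^{-R/4}$. The integral of this bound is $O(1/(\lambda_R\sqrt R))=O(\sqrt r)$. Fourier inversion completes the proof. $\square$

### STEP 2: PROOF OF THEOREM 3(a)

Fix $0<\varepsilon<1/2$ and put $s=(1-\varepsilon)\ln d$. The numerical hypotheses of Theorem 2 hold, and $\sqrt{s\ln\alpha}=o(\ln d)$.

Fix an index $i$ and condition on all other candidates. Let $\tau(q)$ be the $k$-th smallest squared distance from $q$ to them. Define a verifier for $x_i$ that simulates the algorithm, with the other records built in, and prunes if $x_i$ is not returned. If $x_i$ is not returned, then $k$ other candidates are at least as close to $q$. The verifier is therefore sound.

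Apply Theorem 2 and average over the other candidates, using Jensen's inequality and Lemma 5(i). Let $p_i$ be the probability that $x_i$ is not returned and that the weighted cost spent on it is at most $rs$. Then

$$p_i^2\le d^{-1/2+o(1)}\,d^{(1-\varepsilon)/2+o(1)}=o(1).$$

Only $k$ candidates are returned, so

$$\bar m+(1+\theta)\bar h\ge\big(1-k/N-o(1)\big)(1-\varepsilon)\,r\ln d .$$

Since $\varepsilon$ is arbitrary, the bound follows.

An algorithm that reads only features can be transferred from any $T$ to any other at the same cost, by rotating the query, the features, and the argument of the tag. For such algorithms the bound thus holds for every $T$. $\square$

### STEP 3: PROOF OF THEOREM 3(b) AND (c)

Put $\beta^2=6\ln d$, $\delta=1/(\alpha\sqrt r)$, and $\eta=\Delta=\delta/\beta^2$. Then $\Lambda=(\frac12+o(1))\ln d$.

Read the first $k$ candidates in full. Verify each later candidate $x_i$ by running Algorithm 1 on $q/\beta$ and $x_i/\beta$ with threshold $\tau_i/\beta^2$. Here $\tau_i$ is the $k$-th smallest squared distance among the earlier candidates. Sound pruning never changes this value, so the scan knows it and is exact. The tags have $O(\sqrt\alpha\ln d)$ bits, which is within the allowance.

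Call $i>k$ *good* if the scaled pair satisfies A1 and $\|q-x_i\|^2\ge\tau_i+\delta$. An index can fail to be good in three ways.

1. *A1 fails.* We have $\sum_{l>j}\lambda_l\le e^{-j/r}$ and $\sum_{l>j}\kappa_l\le e^{-\theta j/r}$. So one of the $2d$ underlying standard Gaussians must exceed $\beta$ in absolute value. This has probability at most $4d^{-2}$.
2. *The margin is not positive.* By exchangeability, this has probability $k/i$.
3. *The margin lies in $(0,\delta)$.* By Lemma 5(ii), conditioning on $q$ and the earlier candidates, this has probability $O(1/\alpha)$.

The expected fraction of candidates that are not good, including the first $k$, is $O(d^{-2}+k\ln N/N+1/\alpha)=O(1/\alpha)$. Each has weighted cost at most $3d$, so together they add $O(r)$ to the average. By Theorem 1, each good candidate has weighted cost at most $(1+o(1))\,r\ln d$. This proves (b).

For (c), take $h=\lceil2r\ln(8/\Delta)/(1+\theta)\rceil$, which is at most $d$. Then $u\le0$ in Step 4 of Appendix A. Every good candidate is therefore pruned by $\mathsf{LB}^0$, which is PANORAMA's bound with rounded norms. Complete the other candidates by reading the rest of $Tx_i$. No raw coordinate is read, and

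$$(1+\theta)\bar h\le(1+\theta)h+O(r)=(1+o(1))\,r\ln d.\qquad\square$$
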